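# From Tolerating Noise to Needing It: The Compact Genetic Algorithm on Deceptive Leading Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

The compact genetic algorithm (cGA) is known to tolerate noisy fitness evaluations. We ask whether noise can also achieve something that no tuning of the population size $\mu$ achieves. We show that it can, on DeceptiveLeadingBlocks with problem size $n$ and constant block length $k$.

Without noise and for $k\ge3$, the cGA needs $e^{\Omega(\sqrt n)}$ iterations for every even $\mu$, and so does every restart scheme built from such runs. With additive Gaussian noise of variance $Cn$, for a large constant $C$, the smart-restart cGA solves the case $k=3$ in expected time $O(n^3\log n)$. With stronger noise and a matching population size, the cGA solves the problem for every constant $k\ge 2$ in polynomial time with high probability.

For the original benchmark, $k=2$, we obtain such a separation for each $\mu$ between a large multiple of $n$ and a small multiple of $n\log n$. This is an asymptotic counterpart of an experimental observation that Zheng and Doerr left unexplained.

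## 1 Introduction

Estimation-of-distribution algorithms (EDAs) optimize by sampling from a probabilistic model and moving the model towards the better samples. The population size sets the strength of these updates. If it is small, sampling fluctuations accumulate in the model, an effect called *genetic drift* [DZ20]. If it is large, the algorithm is slow. The smart-restart mechanism of Zheng and Doerr [ZD23] and the parallel-run scheme of Doerr [Doe21] search for a good value automatically.

Noise is usually treated as one more difficulty in this trade-off. Friedrich et al. [FKKS17] proved that the compact genetic algorithm (cGA) [HLG99] optimizes OneMax under Gaussian noise if the population size grows with the variance. Most experiments in [ZD23] fit this picture, but one does not. On DeceptiveLeadingBlocks (DLB) with medium population sizes, the noisy runs were much faster than the noise-free ones. The authors report that they cannot explain this.

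DLB was introduced by Lehre and Nguyen [LN19], who showed that it can mislead the univariate marginal distribution algorithm. Doerr and Krejca [DK21] showed that large populations remove this problem, and Wang, Zheng, and Doerr [WZD21] showed that the Metropolis algorithm needs only quadratic time. These results concern blocks of length two. We know of no runtime analysis of the cGA on DLB. The closest one treats LeadingOnes without noise and with low genetic drift [CDK25].

Benefits of noise have been proven for elitist algorithms. Qian, Yu, and Zhou [QYZ18] showed that noise can make deceptive problems easier for simple evolutionary algorithms. Sudholt [Sud21] showed that prior noise lets a hill climber solve Hurdle problems on which it otherwise fails. There, noise removes elitism. The cGA is not elitist, and genetic drift already gives it an adjustable source of fluctuations, which can be useful [FKLS24]. One could therefore suspect that noise merely imitates a different population size. This leads to our question: *can noise make the cGA faster than the best-tuned noise-free cGA?*

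**Our contribution:** We answer this question on $\mathrm{DLB}_k$, the version of DLB with blocks of constant length $k$. Below, $\sigma$ is the standard deviation of the noise, $C$ is a large constant, and $c>0$ is a small one.

* Without noise and for $k\ge3$, the cGA needs $e^{\Omega(\sqrt n)}$ iterations with overwhelming probability. This holds for $\mu=1$, for all even $\mu$, and for all real $\mu\ge\sqrt n$ (Theorem 5). For $k=2$, it holds for $Cn\le\mu\le cn\ln n$ (Theorem 7).
* For $k=3$, $C\sqrt n\le\sigma\le2^n$, and $\mu\ge Cn\sigma\ln n$, the runtime is $O(\mu\sigma n)$ with high probability (Theorem 9).
* For all $k\ge2$, $\sigma\ge Cn^{1-1/k}$, and $\mu\ge C(n+\sigma\ln\mu)$, the runtime is at most $e^{2k\mu/\sigma}$ with high probability (Theorem 10). This is polynomial when $\mu/\sigma=O(\log n)$.

Thus suitable noise reduces the runtime from $e^{\Omega(\sqrt n)}$ to polynomial for the smart-restart cGA when $k=3$, and for the parallel-run cGA when $k\ge3$ (Corollary 11). To our knowledge, these are the first proofs that noise speeds up an EDA. Our constants are not optimized, so the theorems do not cover the size $n=30$ used in [ZD23].

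Two mechanisms are at work. First, noise makes the cGA respond to fitness differences instead of ranks. Second, $\sigma/\mu$ acts as a temperature, at which the model can cross a small barrier while large fitness differences protect the solved part of the string. Reducing $\mu$ also raises the temperature, but it destroys this protection.

The temperature picture goes back to Wright [Wri37]; see [PPST17] for its use in runtime analysis and [BFB03] for evaluation noise as a temperature. The loss of the solved part is an error threshold in the sense of Eigen [Eig71]. Our proofs treat the discrete algorithm directly and use no diffusion approximation.

Section 2 fixes the setting and provides a drift lemma. Sections 3 and 4 analyze the cGA without and with noise. Section 5 treats the parameter-less algorithms, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Algorithms

The cGA maintains frequencies $p\in[\frac1n,1-\frac1n]^n$, initially all $\frac12$. In each iteration it samples two independent strings $X,Y$ with independent bits, where bit $i$ is one with probability $p_i$. Let $W=X-Y$ if the observed fitness of $X$ is at least that of $Y$, and $W=Y-X$ otherwise. The new frequency vector is $p+W/\mu$, *clipped* to the margins $\frac1n$ and $1-\frac1n$. The runtime is the number of iterations until the optimum is sampled.

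The smart-restart cGA [ZD23], with update factor two, performs fresh runs with $\mu=2,4,8,\dots$ and gives each $b\mu^2$ evaluations. The parallel-run cGA [Doe21] interleaves runs. After round $\ell$, each of the runs with $\mu=1,2,4,\dots,2^{\ell-1}$ has made $2^\ell-1$ iterations.

### 2.2 Benchmark Functions and Noise

Let $k\ge2$ be a constant dividing $n$. Split the positions into $N=n/k$ consecutive blocks $B_1,\dots,B_N$. A block of a string is *complete* if it contains only ones. With the usual trap function
$$g(y)=k-1-\sum_{i=1}^ky_i+(k+1)\prod_{i=1}^ky_i,$$
we define
$$f(x)=\mathrm{DLB}_k(x)=\sum_{j=1}^N\mathbf 1[B_1,\dots,B_{j-1}\text{ are complete in }x]\;g(x_{B_j}).$$
Each leading complete block contributes $k$, and the first incomplete block contributes its number of zeros minus one. The unique optimum is $1^n$. For $k=2$, this is the function of [LN19], where larger widths are also suggested.

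Each evaluation returns $f(x)$ plus a fresh sample of $\mathcal N(0,\sigma^2)$.

### 2.3 Notation and a Drift Lemma

Throughout, $n$ is sufficiently large and constants may depend on $k$. A prime on a state-dependent quantity denotes its value after one iteration. We write
$$q_i=1-p_i,\qquad v_i=p_iq_i,\qquad u_i=q_i-\tfrac1n,\qquad S_I=\sum_{i\in I}u_i .$$
If $S_I\le\frac12$, then $\prod_{i\in I}p_i\ge\frac16$. We also put
$$\Pi_j=\prod_{i\in B_j}p_i,\qquad P_j=\Pi_1\cdots\Pi_{j-1},\qquad \pi_i=\Pi_j/p_i\quad(i\in B_j),$$
and we abbreviate $S_j=S_{B_1\cup\dots\cup B_{j-1}}$.

Let $\psi(d)=\operatorname{erf}(d/(2\sigma))$ for $\sigma>0$, and $\psi=\operatorname{sign}$ for $\sigma=0$. The *bias* of position $i$ is
$$\beta_i=E[\psi(f(X)-f(Y))\mid X_i=1,\ Y_i=0].$$
By the symmetry between $X$ and $Y$, and since $W=\pm(X-Y)$,
$$\Pr[W_i=\pm1]=v_i(1\pm\beta_i),\qquad E[W_iW_l]=0\quad(i\ne l),\tag{1}$$
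and the $|W_i|$ are independent.

The *martingale part* of $p_i$ is the sum of the increments $(W_i-E[W_i\mid p])/\mu$. By Azuma's maximal inequality, as in [DZ20], it stays in $[-\delta,\delta]$ for $t$ iterations with probability at least
$$1-2\exp(-\delta^2\mu^2/(8t)).\tag{2}$$

The next lemma uses an exponential potential in the style of Hajek [Haj82]. We flatten the potential at the margin so that clipping does no harm.

**Lemma 1.** *For all constants $\alpha,\delta\in(0,1)$ there is a constant $A$ with the following property. Let $I$ be a nonempty set of positions, $\gamma\in(0,1]$, and $L\ge\max\{1,\ln\mu\}$. Suppose that at all times before a stopping time $\tau$ we have $\prod_{i\in I}p_i\ge\alpha$ and $\beta_i\ge\gamma$ for all $i\in I$. Put*
$$\Delta=\delta\,\frac{|I|-1}{n}+A\,\frac{|I|+L}{\mu\gamma}.$$
*Then, from any initial state,*

1. *$\Pr[t\le\tau,\ S_I(t)>S_I(0)+\Delta]\le e^{-L}$ for all $t$;*
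2. *$\Pr[t\le\tau,\ S_I(t)>\Delta]\le e^{-L}$ for all $t\ge A\mu^2/L$.*

*The mirrored statement holds for negative biases and the lower margin.*

*Proof.* Before $\tau$ we have $\sum_Iq_i\le\ln(1/\alpha)$. The claims are therefore trivial if $L\ge\mu\gamma$, and we assume $L<\mu\gamma$.

Let $\lambda=\zeta\mu\gamma$ for a small constant $\zeta$. Define $\rho$ by $\rho(0)=0$ and $\rho'(x)=\min\{1,\lambda x^+\}$, and put $G=\sum_I\rho(u_i)$. Then $G\le S_I\le G+|I|/\lambda$. Clipping does not increase $G$, so
$$\lambda(G'-G)\le-\zeta\gamma\sum_I\rho'(u_i)W_i+\tfrac12\zeta^2\gamma^2\sum_IW_i^2 .$$
The right side has absolute value at most $2\zeta\gamma\xi$, where $\xi=\sum_I|W_i|$. Since $\xi$ is a sum of independent indicators and has bounded mean, $E[\xi^2e^\xi]=O(\sum_Iq_i)$. By (1),
$$E[e^{\lambda(G'-G)}]\le1-2\zeta\gamma^2\sum_Iv_i\rho'(u_i)+O(\zeta^2\gamma^2)\sum_Iq_i .$$

Let $G_*=\delta(|I|-1)/n+(|I|+L)/\lambda$, and suppose $G\ge G_*$. Then $\rho'(u_i)=1$ for some $i$. With $x\rho'(x)\ge\rho(x)$, this gives $\sum_Iv_i\rho'(u_i)\ge\alpha(G+\frac1n)$. Also $\sum_Iq_i\le\frac1n+(2+\frac1\delta)G$. For small $\zeta$, the expectation is thus at most $1-\omega$, where $\omega=\alpha\gamma L/\mu\in[\alpha\mu^{-2},1)$. If $G<G_*$, it is at most $2$. Hence
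$$E[e^{\lambda G(t)};\,t\le\tau]\le(1-\omega)^te^{\lambda G(0)}+2e^{\lambda G_*}/\omega .$$
The first term is at most one for $t\ge A\mu^2/L$. Since $\ln(3/\omega)=O(L)$, Markov's inequality proves both claims. ∎

We often let $\tau$ be the first time at which some invariant fails. The lemma includes $t=\tau$, so together with a union bound over $t$ it can show that the invariant does not fail.

## 3 Runtime Analyses Without Noise

In this section, $\sigma=0$.

### 3.1 General Estimates

Block $j$ is *exposed* in an iteration if all earlier blocks are complete in both samples. This has probability $P_j^2$. If block $j$ is not exposed, the earlier blocks determine the winner. All positions from $B_j$ on then make independent *neutral* steps, with $\Pr[W_i=\pm1]=v_i$.

The evolution of the first $j$ blocks never depends on later blocks. Moreover, for $i\in B_j$ we have $\beta_i=P_j^2h_i$, where $h_i$ depends only on the frequencies in $B_j$.

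**Lemma 2.** *The following statements hold.*

1. *$2\pi_i-1\le h_i\le\pi_i$.*
2. *For $k\ge3$, there are constants $c_0,\delta_0\in(0,\frac14]$ such that $h_i\le-c_0$ whenever all frequencies of the block are at most $\frac12+\delta_0$.*
3. *For $k=2$, we have $h_i=h(\pi_i)$ with $h(x)=x-(1-x)^2$.*

*Proof.* Let $Z,\tilde Z$ count the zeros of $X,Y$ in the other $k-1$ positions of the block, and let $a_z=\Pr[Z=z]$. Then $a_0=\pi_i$, and by symmetry
$$h_i=2a_0+E[\operatorname{sign}(Z-\tilde Z-1)]=2a_0-\chi,\qquad \chi=\Pr[Z-\tilde Z\in\{0,1\}]=\sum_z(a_z^2+a_za_{z+1}).$$
This gives the third claim and the lower bound in the first.

The ratio $a_z/a_0$ is the $z$-th elementary symmetric polynomial in the numbers $q_l/p_l$. Hence $a_ya_z\ge a_0a_{y+z}$, and so $\chi\ge a_0$. This completes the first claim.

By the Cauchy–Schwarz inequality, $\chi=\frac12\sum_{z=-1}^{k-1}(a_z+a_{z+1})^2\ge\frac2{k+1}$, and equality requires $a_0=\frac2{k+1}$. For $k\ge3$ and frequencies in $[0,\frac12]$, we have $a_0\le2^{1-k}\le\frac1{k+1}$, so $h_i<0$. The second claim follows by compactness. ∎

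We use potentials $\Psi=\prod_i\varphi_i(p_i)$ with positive factors $\varphi_i(p_i)\ge p_i$. Such a potential bounds the probability that a sample is optimal. Let $r_i$ be the relative change of the $i$-th factor in one iteration, and let $\nu_i$ be its expectation in a neutral step. Revealing the samples up to the last exposed block $J$ gives
$$E[\Psi'/\Psi\mid\text{samples up to block }J]=\prod_{i\in B_J}(1+r_i)\prod_{i\text{ after }B_J}(1+\nu_i).\tag{3}$$

Suppose that $\Psi\le x$ initially, that $E[\Psi']\le\Psi$ whenever $\Psi\ge x$, and that always $E[\Psi']=O(\Psi)$. Then $E[\Psi(t)]=O((t+1)x)$, and so
$$\Pr[\text{the optimum is sampled within }T\text{ iterations}]=O(T^2x).\tag{4}$$
The same argument applies up to a stopping time.

We first show that a small population cannot keep most frequencies at the upper margin.

**Lemma 3.** *Let $\mu\le\sqrt n$ be even or equal to one. The probability of sampling the optimum within $T$ iterations is at most $T^2e^{-\Omega(\sqrt n)}$.*

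*Proof.* Let $\omega$ be a small constant. For $i\in B_j$, put $w_i=\omega(j/N+0.01)$ and $\varphi_i=1-w_iq_i$. Call a block *saturated* if all its frequencies equal $1-\frac1n$.

For even $\mu$, all frequencies lie in $\frac1\mu\mathbb Z+\{0,\pm\frac1n\}$. Clipping therefore either has size $\frac1\mu$ and probability $O(\frac1n)$, or size $O(\frac1n)$ and probability $O(\frac1\mu)$. Hence $|\nu_i|=O(\omega/(n\mu))$. By (1) and Lemma 2,
$$E[p_i'-p_i]\le\frac{2v_i\pi_iP_j^2}{\mu}+\begin{cases}-(1-o(1))/(n\mu)&\text{if }B_j\text{ is saturated},\\ O(1/(n\mu))&\text{otherwise.}\end{cases}$$
In the saturated case we used $\beta_i\ge0$, so that an upward step is clipped with probability at least $v_i$. For $\mu=1$, the only frequencies are $\frac1n,\frac12,1-\frac1n$, and the same bounds follow directly from (1).

By (3), $E[\Psi'/\Psi]\le1+\sum_iE[r_i]+O(\omega^2/\mu^2)$, and this is always $O(1)$. To bound the effect of selection, note that
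$$\sum_{i\in B_j}2v_i\pi_i=2\Pi_j\sum_{i\in B_j}q_i\le2\Pi_j\ln(1/\Pi_j)\le1-\Pi_j^2 .$$
The margins give $P_j^2\le e^{-2(j-1)/N}$. Summation by parts yields
$$\sum_j\Big(\frac jN+0.01\Big)(P_j^2-P_{j+1}^2)\le0.01+\frac1N\sum_jP_j^2\le0.45 .$$

An unsaturated block contains a position with $q_i\ge\frac1{2\mu}$. So if $\Psi\ge x:=\exp(-\omega^2N/(200\mu))$, at most $\omega N$ blocks are unsaturated. The average of $j/N+0.01$ exceeds $0.51$, and we obtain
$$E[\Psi'/\Psi]\le1+\frac\omega\mu\big(0.45-0.5+O(\omega)\big)\le1 .$$
Initially $\Psi\le x$, so (4) applies. ∎

Large populations suffer in the same way if a long suffix is rarely exposed.

**Lemma 4.** *There is a constant $\varepsilon_0\in(0,1)$ such that the following holds for $\mu\ge\sqrt n$. Let $I=B_j\cup\dots\cup B_N$ with $|I|\ge n/5$. Start in a state in which at least $\sqrt n$ frequencies in $I$ are at most $\frac34$. Let $\tau$ be the first time at which $\mu P_j^2>\varepsilon_0\sqrt n$. Then the optimum is sampled before time $\min\{\tau,T\}$ with probability $O(T^2e^{-\varepsilon_0\sqrt n})$.*

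*Proof.* Put $s=8/\sqrt n$. Let $\rho(0)=0$, and let $\rho'$ vanish outside $[0,\frac12]$ and interpolate linearly between the values $0,1,1,0$ at $0,s,\frac14,\frac12$. Take $\Psi=\prod_I(1-\rho(u_i))$. Its factors lie in $[\frac12,1]$, are $1$-Lipschitz, and are unaffected by clipping.

In a neutral step, the expected change of a factor is $-v_i$ times the second difference of $\rho$ with step $1/\mu$. Since $v_i\ge\frac1{2n}$,
$$\nu_i\le\begin{cases}-1/(32\sqrt n\,\mu^2)&\text{if }u_i\le s/2,\\0&\text{if }u_i\le1/5,\\2/\mu^2&\text{always.}\end{cases}$$
By (3), we always have $E[\Psi']=O(\Psi)$. Since $\rho(\frac15)\ge\frac16$, initially $\Psi\le e^{-\sqrt n/6}$.

Suppose $\Psi\ge e^{-\varepsilon_0\sqrt n}$. As $\rho(s/2)=1/\sqrt n$, at most $\varepsilon_0n$ positions in $I$ have $u_i>s/2$, and at most $6\varepsilon_0\sqrt n$ have $u_i>\frac15$. For small $\varepsilon_0$, this gives $\sum_I\nu_i\le-\sqrt n/(200\mu^2)$ and $\sum_I\nu_i^+\le1/\mu$. Distinguishing whether block $j$ is exposed, we obtain before $\tau$
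$$E[\Psi'/\Psi]\le1-(1-P_j^2)\frac{\sqrt n}{400\mu^2}+O\Big(\frac{P_j^2}\mu\Big)\le1 .$$
Now apply (4). ∎

### 3.2 Blocks of Length at Least Three

A single trapped block costs only a factor $n^{-k}$ in the probability of sampling the optimum. We show that blocks become trapped until the remaining ones satisfy Lemma 4.

**Theorem 5.** *Let $k\ge3$ and $\sigma=0$. There is a constant $c>0$ such that the following holds if $\mu=1$, if $\mu$ is even, or if $\mu\ge\sqrt n$. The cGA samples the optimum of $\mathrm{DLB}_k$ within $e^{c\sqrt n}$ iterations with probability at most $e^{-c\sqrt n}$.*

*Proof.* By Lemma 3, we may assume $\mu\ge\sqrt n$. Take $A\ge1$ from Lemma 1 with $\alpha=\delta=\frac14$, and put
$$A_1=\frac{2A}{c_0\delta_0},\qquad L=\frac{\varepsilon_0\sqrt n}{2\cdot4^kA_1},\qquad T=e^{L/4},\qquad t_0=\Big\lceil\frac{A\mu^2}L\Big\rceil .$$
If $\mu\ge4T$, all frequencies stay at most $\frac34$ for $T$ iterations, and we are done. So assume $\mu<4T$, which gives $\ln\mu\le L$.

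By (2), with probability $1-e^{-\Omega(L)}$ all martingale parts stay in $[-\delta_0/4,\delta_0/4]$ until $t_0$. The biases are negative while all frequencies are at most $\frac12+\delta_0$, and clipping can raise a frequency only to $\frac1n$. Hence all frequencies stay at most $\frac12+\delta_0\le\frac34$ until $t_0$. Each sample in this period is optimal with probability at most $(3/4)^n$.

Let $\mu_j=\mu n^{-2k(j-1)}$. The margins guarantee $\mu P_j^2\ge\mu_j$. Let $J$ be the largest index with $\mu_J\ge A_1L$, so that $1\le J\le\sqrt n$.

Apply the mirrored Lemma 1 to each single position of each block $j\le J$. Take $\gamma=c_0\mu_j/\mu$, and let $\tau$ be the first time a frequency of the block exceeds $\frac12+\delta_0$. Then $\Delta\le\delta_0A_1L/\mu_j\le\delta_0$. With probability $1-O(nTe^{-L})$, none of these stopping times is reached by time $T$, and
$$p_i(t)\le\frac1n+\frac{A_1L}{\mu_j}\qquad(i\in B_j,\ j\le J,\ t_0\le t\le T).$$
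For $j<J$, the right side is at most $\frac1n+n^{-2k}$. Thus $\mu P_J^2\le2\mu_J$ during $[t_0,T]$, and
$$\mu P_{J+1}^2\le2\mu_J\Big(\frac1n+\frac{A_1L}{\mu_J}\Big)^{2k}\le2\cdot4^k\max\{\mu_{J+1},A_1L\}=\varepsilon_0\sqrt n .$$
Lemma 4, applied from time $t_0$ with $j=J+1$, completes the proof. ∎

### 3.3 Blocks of Length Two

For $k=2$, the function $h$ satisfies $1\le h'\le3$ and vanishes at $x_*=(3-\sqrt5)/2\approx0.38$. The initial bias is positive, so a block can be trapped only through genetic drift. We first show that a frequently exposed block soon commits to one side. In this subsection, $\delta_1=1/600$.

**Lemma 6.** *Let $k=2$ and $\mu\ge Cn$ for a large constant $C$. From any state, it takes expected time $O(\mu\ln\mu)$ until $P_j<\frac16$, or both frequencies of block $j$ are at least $x_*+\delta_1$, or both are at most $x_*-\delta_1$. The implicit constant is independent of $C$.*

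*Proof.* Number the two positions $1,2$. Put
$$e_i=p_i-x_*,\qquad V=v_1+v_2,\qquad Z=e_1e_2+\delta_1\|e\|^2,\qquad d=V(\|e\|^2+1/\mu).$$
It suffices to reach $Z\ge2\delta_1$, because then $e_1e_2\ge\delta_1$.

We have $v_1e_2^2+v_2e_1^2\ge V\|e\|^2/100$. This is clear if both $|e_i|\ge0.1$. Otherwise it holds because the position with the smaller $|e_i|$ has $v_i\ge0.2$. By (1), while $P_j\ge\frac16$, the drift of $Z$ before clipping is at least
$$\frac{2P_j^2}\mu\big(v_1e_2^2+v_2e_1^2-3\delta_1V\|e\|^2\big)+\frac{2\delta_1V}{\mu^2}=\Omega(d/\mu).$$
Clipping requires $\|e\|=\Omega(1)$ and has expected effect $O(1/(n\mu))$, which is negligible if $V\ge0.01$. If $V<0.01$ and $Z<2\delta_1$, the block is close to $(0,1)$ or $(1,0)$, where clipping increases $Z$. So in all cases
$$E[Z'-Z]=\Omega(d/\mu),\qquad E[(Z'-Z)^2]=O(d/\mu^2),\qquad|Z'-Z|=O(1/\mu).$$

Let $Z_{\min}$ be the value of $Z$ at these two corners. The identity $e_1e_2+x_*(1-x_*)=x_*q_1q_2+(1-x_*)p_1p_2$ shows that $Z-Z_{\min}$ has the order of the distance to the nearer of them.

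Put $m(x)=\min\{x-Z_{\min},\,|x|+a/\mu\}$ for a large constant $a$. For large $C$, we have $m(Z)\ge a/\mu$. The two cases for $V$ above give $m(Z)=O(ad)$. Let $\Phi$ be an antiderivative of $1/m$. Since $m$ is $1$-Lipschitz,
$$E[\Phi(Z')-\Phi(Z)]\ge\frac{E[Z'-Z]}{m(Z)}-\frac{2E[(Z'-Z)^2]}{m(Z)^2}\ge\frac d{\mu\,m(Z)}\big(\Omega(1)-O(1/a)\big)=\Omega(1/\mu).$$
The range of $\Phi(Z)$ has length $O(\ln\mu)$, so additive drift gives the claim. ∎

**Theorem 7.** *Let $k=2$ and $\sigma=0$. There are constants $c,C>0$ such that for $Cn\le\mu\le cn\ln n$, the cGA samples the optimum within $e^{c\sqrt n}$ iterations with probability at most $e^{-c\sqrt n}$.*

*Proof.* We regard the first $T=e^{\sqrt n}$ iterations and ignore events of probability $e^{-\Omega(\sqrt n)}$. Implicit constants are independent of $c$ and $C$.

*Step 1: The blocks commit one after the other.* Stage $j$ starts with $S_j\le0.4$, which is true initially for $j=1$. While $S_j\le\frac12$, we have $P_j\ge\frac16$, and all positions before block $j$ have bias at least $h(0.49)/36>0$. Apply Lemma 1 with small $\delta$ and with $L$ a small multiple of $\mu$, so that $\Delta\le0.1$. Then $S_j\le\frac12$ until time $T$, and $S_j\le0.1$ after the first $O(\mu)$ iterations of the stage.

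Wait until block $j$ commits as in Lemma 6. Then apply Lemma 1 to each of its positions, stopping if a frequency comes closer than $\delta_1/2$ to $x_*$ or if $P_j<\frac16$. Until then, the biases have absolute value $\Omega(1)$.

* If the block commits upwards, let $L$ be a small multiple of $\mu$. After $O(\mu)$ iterations, both positions have $u_i\le0.1$. Hence $S_{j+1}\le0.3$, and stage $j+1$ starts.
* If it commits downwards, take $L=2\sqrt n$. After $\mu^2$ iterations, both frequencies are $O(n^{-1/2})$, and they remain so until time $T$. We say that the run is *stuck* at $j$.

By Lemma 6 and Markov's inequality, the waiting times are dominated by $O(\mu\ln n)$ times independent geometric variables with mean two. By a Chernoff bound, at a fixed time $t_1=O(\mu n\ln n)+\mu^2$ the run is stuck or has completed all stages.

*Step 2: The second half is neutral at first.* Let $\Psi=\prod(1-q_i/2)$, taken over the first $\lfloor N/2\rfloor$ blocks. As $\mu\ge n$, we have $\nu_i=O(1/(n\mu))$. By (3), $E[\Psi(t)]\le e^{-\Omega(n)+O(t/\mu)}$. Let $t_0=\lfloor\varepsilon\mu n\rfloor$ for a small constant $\varepsilon$. Before $t_0$, no sample has all these blocks complete, so no later block is exposed.

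*Step 3: Many blocks sink.* Fix $j>\lfloor N/2\rfloor$. Condition on the entire history of the earlier blocks, assuming that block $j$ is not exposed before $t_0$. Block $j$ is then a time-inhomogeneous Markov chain. We say that it *sinks* if both its frequencies are at most $\frac15$ throughout $[t_0,t_1]$.

Cover the time up to $t_1$ by one interval of length $t_0$, followed by intervals of length $\lfloor\varepsilon\mu^2\rfloor$. In an interval of length $\ell$, reweight each step $(W_1,W_2)$ of the block by the density
$$1-a(W_1+W_2-M),\qquad M=E[W_1+W_2],\quad a=10\mu/\ell=o(1).$$
The new expectation of $W_i$ is $(1+aM)E[W_i]-2av_i$. This is at most $-2av_i$ in the first interval, and also later while both frequencies are at most $\frac15$. In particular, a frequency in $[0.1,0.6]$ then has drift at most $-1.8/\ell$.

Under the new law, Kolmogorov's inequality shows that with probability at least $\frac12$, both martingale parts stay in $[-0.01,0.01]$ during the interval. In that case each frequency never exceeds $0.02$ plus the maximum of its starting value and $0.11$. It also visits $[0,0.1]$, and so it ends at most at $0.13$.

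The density of one step has second moment at most $1+a^2$. By the Cauchy–Schwarz inequality, this outcome has original probability at least $\frac14e^{-a^2\ell}$. Multiplying over the intervals, block $j$ sinks with probability at least
$$\exp\big(-O(\mu/n+t_1/\mu^2+1)\big)\ge\exp\big(-O((c+1/C)\ln n+1)\big)\ge n^{-1/4}.$$
Reveal the blocks from left to right. By a Chernoff bound, at least $\sqrt n$ blocks sink in each of the last two quarters of the string.

*Step 4: Conclusion.* By Steps 2 and 3, the optimum is not sampled before $t_1$. A block whose stage is completed cannot sink, so the run is stuck within the first three quarters. From $t_1$ to $T$, the first block $j$ of the last quarter therefore has $\mu P_j^2=O(\mu/n^2)\le\varepsilon_0\sqrt n$. The sunk blocks of the last quarter provide the initial condition of Lemma 4, which finishes the proof. ∎

## 4 Runtime Analyses With Noise

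In this section, $\sigma>0$. Then $\psi$ is odd and increasing, with $\frac1{2\sigma}\le\psi'(0)=\max\psi'\le\frac1\sigma$ and $|\psi''|=O(\sigma^{-2})$.

### 4.1 A General Bound on the Bias

Under noise, the biases in a short stretch of blocks are essentially at least a common multiple of the gradient of the expected fitness.

**Lemma 8.** *Let $j\le m$. Let $F(p)$ be the expected $\mathrm{DLB}_k$ value of the substring formed by the blocks $j,\dots,m$, and put*
$$K=P_j\,E\big[\psi'\big((k(j-1)-f(Y))^+\big)\big]\ \ge\ \psi'(0)P_j^2 .$$
*Then*

1. *$\beta_i\ge K\,\partial_iF-O\big(P_j(m-j+1)^2/\sigma^2\big)$ for $i\in B_j\cup\dots\cup B_m$;*
2. *$\beta_i\ge P_{m+1}^2\,\psi(k(m-j+1))-P_j/\sigma$ for $i\in B_j$.*

*Proof.* Let $\hat f=\min\{f,km\}$. If $Y_i=0$, then $f(Y)=\hat f(Y)$. So $\beta_i\ge\hat\beta_i$, where $\hat\beta_i$ is the bias for $\hat f$.

Let $\Gamma(z)=E[\psi(z-\hat f(Y))]$. As $\psi$ is odd, the expectation of $\Gamma(\hat f(X))$ is $q_i\hat\beta_i$ given $X_i=1$, and $-p_i\hat\beta_i$ given $X_i=0$. Writing $X^1,X^0$ for $X$ with bit $i$ set to one and zero, we get
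$$\hat\beta_i=E\big[\Gamma(\hat f(X^1))-\Gamma(\hat f(X^0))\big].$$
The difference vanishes unless the first $j-1$ blocks of $X$ are complete. In that case both arguments lie in $[k(j-1),km]$, where $\Gamma'=K/P_j+O((m-j+1)/\sigma^2)$. This proves the first claim.

For the second, setting a bit to one lowers $\hat f$ by at most one, and $0\le\Gamma'\le1/\sigma$. With probability at least $P_{m+1}$, the two arguments are $km$ and $k(j-1)$. The strings $Y$ with $\hat f(Y)=km$ then contribute $P_{m+1}\psi(k(m-j+1))$ to the difference, and all other strings contribute nonnegatively. ∎

### 4.2 Blocks of Length Three With Low Genetic Drift

For $k=3$, the large gain from completing a block outweighs the more frequent small losses.

**Theorem 9.** *There is a constant $C$ such that the following holds for $k=3$, $C\sqrt n\le\sigma\le2^n$, and $\mu\ge Cn\sigma\ln n$. With probability $1-o(1)$, uniformly in $\mu$ and $\sigma$, the cGA samples the optimum within $O(\mu\sigma n)$ iterations.*

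*Proof.* Call a state *good* if all frequencies are at least $0.49$. The multilinear function $g$ is at least $0.98$ on $[0.49,1]^3$, as one checks at the vertices. Use Lemma 8 for the blocks $j,j+1$. In a good state, $\partial_iF\ge4.98\pi_i-1\ge0.19$ for $i\in B_j$. Hence, for $j<N$,
$$\beta_i\ge0.09P_j^2/\sigma-O(P_j/\sigma^2)\ge-O(\sigma^{-3}).\tag{5}$$
For the last block, Lemma 8 gives $\beta_i\ge-P_N/\sigma$.

We first bound the progress while the state is good. Suppose $S_j\le\frac12$ for some $j<N$, so that $S_{j+1}\le2.1$. While $S_{j+1}\le3$, we have $P_{j+1}\ge e^{-8}$. By (5), all positions in the first $j$ blocks then have bias $\Omega(1/\sigma)$.

Apply Lemma 1 to these positions with $\delta=\frac14$ and with $L$ a small multiple of $\mu/\sigma$, so that $\Delta\le\frac12$. The sum $S_{j+1}$ stays below $3$, and it is at most $\frac12$ after $O(\mu\sigma)$ iterations. After $N-1$ such rounds, $S_N\le\frac12$ holds for $\mu\sigma$ further iterations. Each of these samples the optimum with constant probability. In total this takes $T=A_2\mu\sigma n$ iterations, with $A_2$ independent of $C$. The bounds on $\mu$ and $\sigma$ ensure $L\ge\ln\mu$ and $Te^{-L}=o(1)$.

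It remains to show that the state stays good until time $T$ or until the optimum is sampled. By (5), the accumulated negative drift of a frequency outside the last block is $O(T/(\mu\sigma^3))=O(n/\sigma^2)\le0.001$.

For the last block, a good iteration samples the optimum with probability at least $0.49^3P_N$. So the sum of $P_N$ over the good iterations up to the first success has expectation $O(1)$. By Markov's inequality, the accumulated negative drift in this block is at most $0.001$ with probability $1-o(1)$.

By (2) and $\mu^2/T\ge C\ln n/A_2$, all martingale parts stay in $[-0.001,0.001]$ with probability $1-o(1)$. Clipping can lower a frequency only to $1-\frac1n$. Hence no frequency falls below $0.49$. ∎

### 4.3 Arbitrary Block Length With Strong Genetic Drift

For longer blocks, the gradient is deceptive as well, and the model has to cross a barrier. Put
$$H=(k-1)(k+1)^{-1/(k-1)}<k-1 .$$
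Along the diagonal of $[0,1]^k$, the function $g$ falls from $k-1$ to $k-1-H$ and then rises to $k$. Solving a block thus costs $H$, while losing a solved block costs $H+1$. The proof works on a time scale between those needed for these two events.

**Theorem 10.** *For every $k\ge2$ there is a constant $C$ such that the following holds. If $\sigma\ge Cn^{1-1/k}$ and $\mu\ge C(n+\sigma\ln\mu)$ with $\mu\geq 1$, then with probability at least $1-1/\mu$ the cGA samples the optimum of $\mathrm{DLB}_k$ within $e^{2k\mu/\sigma}$ iterations.*

*Proof.* Put $\alpha=1/(24(k+1)^3)$. We choose further constants in this order: $\varepsilon$ small, $D$ large, $\eta$ small, $a$ large, and $C$ large. The constants in $O(\eta)$ terms depend only on $k$, $\varepsilon$, and $D$.

Fix a smooth function $r$ with $0\le r'\le1$ that is the identity up to $1-2\eta$ and constant from $1-\eta$ on. Functions of the values $r(p_i)$ are unaffected by clipping at the upper margin.

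The run is divided into phases $m=0,\dots,N-1$. In phase $m$, the *window* consists of the last $\min\{m,D\}$ of the first $m$ blocks. The earlier blocks are grouped into *shells*
$$I_\ell=\bigcup\{B_j:2^\ell D\le m-j<2^{\ell+1}D\},\qquad \ell\ge0,$$
and empty shells are ignored. Let $F$ be the expected value of the window as in Lemma 8, and let $R=k\min\{m,D\}-F$ be its expected loss.

*Step 1: The shells.* While $P_{m+1}\ge\alpha$, the second part of Lemma 8 shows that the positions in $I_\ell$ have bias at least
$$\gamma_\ell=c_1\min\{1,2^\ell D/\sigma\},$$
where $c_1>0$ depends only on $k$. Let $\Delta_\ell$ be given by Lemma 1 with $\delta=\varepsilon/4$ and $L=3k\mu/\sigma$. There are $O(\ln n)$ shells, and $|I_\ell|\le k2^\ell D$. Hence
$$\sum_\ell\Delta_\ell\le\frac\varepsilon4+O\Big(\frac{n+\sigma\ln n+L\ln n+L\sigma/D}{\mu}\Big)\le\frac\varepsilon2 ,$$
where the implicit constant depends only on $k$ and $\varepsilon$.

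Call a state *$m$-clean* if $S_{I_\ell}\le\Delta_\ell$ for all shells and $u_i\le\eta$ for all window positions. The initial state is $0$-clean. We show that, with failure probability $O(\mu^{-3})$, an $m$-clean state leads to an $(m+1)$-clean state within $2e^{(2k-1)\mu/\sigma}$ iterations.

By Lemma 1 and a union bound, as long as $P_{m+1}\ge\alpha$ holds in such a period, so does
$$\sum_\ell S_{I_\ell}\le\varepsilon .\tag{6}$$
Steps 2 and 4 conversely derive $P_{m+1}\ge\alpha$ from (6). Formally, all estimates are applied up to and including the first time at which one of the invariants fails.

Let $K$ be as in Lemma 8 for the blocks following the shells. Let $K_*$ be its value when all shell frequencies equal $1-\frac1n$, so that $\psi'(0)/9\le K_*\le\psi'(0)$. Under (6), the two distributions of the shell bits have total variation distance at most $\varepsilon$. Thus $|K-K_*|\le2\varepsilon\psi'(0)\le18\varepsilon K_*$. Put
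$$\theta=2\mu K_*\in\Big[\frac{\mu}{9\sigma},\frac{2\mu}\sigma\Big].$$
Then $\theta\ge(C/9)\ln\mu$ and $\theta=o(\mu)$. Apply Lemma 8 to the window, and to the window extended by $B_{m+1}$. This gives
$$2\mu\beta_i\ge\theta\,(\kappa\,\partial_iF-o(1))\qquad(i\text{ in the window}),\tag{7}$$
$$2\mu\beta_i\ge\theta\,\big(\tilde\kappa\,((k+1)\pi_i-1)-o(1)\big)\qquad(i\in B_{m+1}),\tag{8}$$
where $|\kappa-1|\le18\varepsilon$ and $0\le\tilde\kappa\le1+18\varepsilon$. Both factors depend on the state but not on $i$.

*Step 2: The window survives.* We claim that $R\le H+\frac34$ holds for $T_0=e^{\theta(H+1/2)}$ iterations, except with probability $2e^{-\theta/8}$.

We first draw consequences from this invariant. An incomplete block other than the last one of the window causes a loss of at least $k+1$. The product of the frequencies in those blocks is therefore at least $\frac1{k+1}$.

Next, $R\ge k-g(p_{B_j})$ for each window block $j$, because the corresponding inequality holds for every string. Suppose $1\le(k+1)\pi_i\le\frac98$ for some $i\in B_j$. By the AM–GM inequality,
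$$g(p_{B_j})=k-1-\sum_{l\in B_j\setminus\{i\}}p_l+((k+1)\pi_i-1)p_i\le k-1-H+\tfrac18 ,$$
which contradicts the invariant. Since $\pi_i$ starts near one and moves in steps of size $O(1/\mu)$, we have $(k+1)\pi_i>\frac98$ as long as the invariant has held. For all window positions, it follows that
$$p_i\ge\frac1{k+1},\qquad\partial_iF\ge c_2:=\frac1{8(k+1)} .$$
The frequencies of the last window block have product at least $(k+1)^{-2}$. With (6), this gives $P_{m+1}\ge4\alpha$.

Now let $G(p)=(1-20\varepsilon)R(r(p))$, with $r$ applied to each coordinate. Taylor's theorem and (1) give
$$E[e^{\theta(G'-G)}]=1+\frac\theta{\mu^2}\Big(\sum_iv_i\,\partial_iG\,(2\mu\beta_i+\theta\,\partial_iG)+o(\theta)\Big).$$
We have $\partial_iG\le0$, and by (7),
$$2\mu\beta_i+\theta\,\partial_iG\ge\theta\,(2\varepsilon c_2-O(\eta)-o(1))\ge\theta\varepsilon c_2 .$$
So all summands are nonpositive. If some window position has $q_i\ge2\eta$, its summand is $-\Omega(\theta)$, and the expectation is at most one. Otherwise $G'=O(\eta)\le\frac1{16}$. The initial value of $G$ is also at most $\frac1{16}$.

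The stopped process therefore satisfies $E[e^{\theta G(t)}]\le(t+1)e^{\theta/16}$. If $R>H+\frac34$, then $G\ge H+\frac{11}{16}$. Markov's inequality proves the claim.

*Step 3: The next block crosses the barrier.* We claim that the expected time until $\Pi_{m+1}\ge\frac12$, or until (6) fails, is at most $e^{\theta(H+1/4)}$. In this step, all sums range over $B_{m+1}$.

Put $U=\sum q_i/p_i$ and $z_0=\Pi_{m+1}^{1/k}$. While $\Pi_{m+1}<\frac12$, two applications of the AM–GM inequality and Bernoulli's inequality give
$$z_0U\ge k(1-z_0)\ge\max\Big\{\sum q_i,\ \tfrac12\Big\}.\tag{9}$$
Define $y=\sum\ln r(p_i)$ and $z=e^{y/k}\in[(1-2\eta)z_0,z_0]$. Our potential is $e^{\Lambda}$, where
$$\Lambda=ay+\theta k\int_0^zw(x)\,dx,\qquad w(x)=(1-(k+1)x^{k-1})^++20\varepsilon .$$
Evaluating the integral shows $-ak\ln n\le\Lambda\le\theta(H+20k\varepsilon)$.

The derivative $\lambda=d\Lambda/dy=a+\theta zw(z)$ is locally Lipschitz, with $|d\lambda/dy|=O(\lambda)$. Since $z\le p_i^{1/k}$ and $p_i\ge\frac1n$,
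$$\frac{\lambda}{\mu p_i}=O\Big(\frac{an}\mu+\frac{n^{1-1/k}}\sigma\Big)=O(a/C).$$
Let $s_i=r'(p_i)/r(p_i)\ge0$. Clipping at the lower margin only increases $\Lambda$. Without it, the change of $\Lambda$ is
$$\frac\lambda\mu\sum s_iW_i+O(\lambda)\sum\frac{W_i^2}{\mu^2p_i^2}.$$
The last sum has expectation $2U/\mu^2$. Using (1) and $e^x\ge1+x+x^2/2-|x|^3$, we obtain
$$E[e^{\Lambda'-\Lambda}]\ge1+\frac\lambda{\mu^2}\Big(\sum v_is_i\,2\mu\beta_i+\lambda\sum v_is_i^2-O(U)-O(a/C)\lambda U\Big),\tag{10}$$
with implicit constants independent of $a$ and $C$.

We have $v_is_i=q_i+O(\eta)$ and $v_is_i^2=q_i/p_i+O(\eta)$. By (9),
$$\sum q_i((k+1)\pi_i-1)=(k+1)z_0^kU-\sum q_i\ge-z_0U\,(1-(k+1)z_0^{k-1}).$$
Insert (8), and absorb the additive errors using $z_0U\ge\frac12$. The bracket in (10) is then at least
$$U\Big(\lambda\big(1-O(\eta)-O(a/C)\big)-\theta z\big(w(z)-2\varepsilon+O(\eta)+o(1)\big)-O(1)\Big)\ge U\Big(\frac a2-O(1)\Big)\ge1 .$$
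So $e^\Lambda$ has additive drift at least $n^{-ak}\mu^{-2}$. The expected time is at most
$$n^{ak}\mu^2e^{\theta(H+20k\varepsilon)}\le e^{\theta(H+1/4)},$$
as claimed. By Markov's inequality, the block crosses within $T_0$ iterations, except with probability $e^{-\theta/4}$.

*Step 4: The state becomes clean.* At the crossing time, every position in the extended window has $(k+1)\pi_i\ge\frac98$, and $P_{m+2}\ge2\alpha$. As long as (6) holds and none of these frequencies has since dropped by more than $\eta$, we have $(k+1)\pi_i\ge\frac{17}{16}$ and $P_{m+2}\ge\alpha$. Here we again bound the product over the shells by $\frac16$ from below. By Lemma 8, all positions of the extended window then have bias $\Omega(1/\sigma)$.

Apply Lemma 1 to each of them, with $L$ a small enough multiple of $\mu/\sigma$ that $\Delta\le\eta$. For large $C$, this $L$ is at least $6\ln\mu$. With failure probability $O(\mu^{-3})$, no such drop occurs in the next $\lceil\mu^2\rceil$ iterations, and afterwards all these positions have $u_i\le\eta$.

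Throughout these iterations $P_{m+2}\ge\alpha$. So the second part of Lemma 1 applies to the shells of phase $m+1$, with the parameters of Step 1. The resulting state is $(m+1)$-clean.

All phases together take at most $2ne^{(2k-1)\mu/\sigma}\le e^{2k\mu/\sigma}$ iterations and fail with probability $O(n\mu^{-3})$. In the last $\lceil\mu^2\rceil$ iterations, each sample is optimal with probability $P_{N+1}\ge\alpha$. This proves the theorem. ∎

For $k=2$, Theorems 7 and 10 apply to the same population sizes. With suitable constants, every $\mu\in[Cn,cn\ln n]$ gives runtime $e^{\Omega(\sqrt n)}$ without noise and polynomial runtime with $\sigma=\mu/(C\ln\mu)$, both with high probability.

## 5 The Smart-Restart cGA and the Parallel-Run cGA

We use the following case of [ZD23, Theorem 1]. Suppose that for all $\mu\ge\tilde\mu$, the cGA finds the optimum within $\mu T$ evaluations with probability at least $0.9$. Then the smart-restart cGA with update factor two and budget factor $b$ has expected runtime $O(\max\{b\tilde\mu^2,\,T^2/b,\,\tilde\mu T\})$.

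**Corollary 11.** *Let $k\ge3$ and consider $\mathrm{DLB}_k$.*

1. *Let $\sigma=0$. Any scheme that starts, interleaves, and aborts fresh cGA runs with $\mu\in\{1,2,4,6,\dots\}$ needs time $e^{\Omega(\sqrt n)}$ with probability $1-e^{-\Omega(\sqrt n)}$. This includes adaptive schemes, the parallel-run cGA, and the smart-restart cGA with any budget factor.*
2. *If $k=3$ and $C\sqrt n\le\sigma\le2^n$ for a large constant $C$, the smart-restart cGA with $b=1/\ln n$ has expected runtime $O(\sigma^2n^2\log n)$.*
3. *If $n/\ln n\le\sigma\le n^{O(1)}$, the parallel-run cGA has polynomial runtime with probability $1-O(1/n)$.*

*Proof.* Take $c$ from Theorem 5. Within $e^{c\sqrt n/2}$ iterations, a scheme starts at most that many runs. Given the past, each new run succeeds in this time with probability at most $e^{-c\sqrt n}$. A union bound proves the first claim.

The second claim follows from Theorem 9 and the cited result, with $\tilde\mu=Cn\sigma\ln n$ and $T=O(\sigma n)$.

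For the third, some power of two $\mu=\Theta(\sigma\ln n)$ satisfies the assumptions of Theorem 10. For it, $e^{2k\mu/\sigma}$ is polynomial. The parallel-run cGA gives this run that many iterations within $O(\log n)$ rounds. ∎

## 6 Conclusion

On DeceptiveLeadingBlocks with blocks of length at least three, Gaussian noise of suitable strength gives the cGA a polynomial runtime. No even population size and no restart schedule achieves this without noise. Since users can add such noise themselves, its variance is a second parameter of the algorithm, and the population size cannot replace it.

Our bounds are probably not tight. We have not determined the true exponent in the noise-free runtime, and the polynomial from Theorem 10 has a large degree. That theorem also uses far more than $\mu^2$ iterations, so it does not apply to the smart-restart cGA with the usual budget factors. It remains open whether a restart mechanism that controls the population size and the added noise together can reach a small polynomial runtime for longer blocks.
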